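\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\title{A product proof of the exhaustive ADDIS principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exhaustive Adaptive-Discard (ADDIS) algorithm of Fischer, Bofill Roig and Brannath tests an unbounded stream of hypotheses with strong control of the familywise error rate (FWER). The known proof uses a backward induction under the global null hypothesis, followed by a reduction of strong to weak control. We prove the same theorem, under the same assumptions, without either step. To each true hypothesis we attach a factor that vanishes when the hypothesis is rejected and has conditional mean at least one. The algorithm keeps the product of these factors at most $1/(1-\alpha)$, so the product is nonzero with probability at least $1-\alpha$. The argument also weakens a constraint on the parameters and gives an exact formula for the FWER under the global null hypothesis, from which the optimality of the algorithm follows.
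\end{abstract}

\section{Introduction}

Every test of a true null hypothesis is an opportunity for a type I error. When a single such error is costly, one requires that the probability of making any, the familywise error rate (FWER), be at most a given $\alpha\in(0,1)$. In online multiple testing \citep{FS} this has to be achieved although each decision is due before the next hypothesis is seen. Growing databases and platform trials are typical examples.

For a fixed family of hypotheses, the two most elementary solutions are the Bonferroni correction, which constrains a sum, and the correction of \citet{Sidak}, which constrains a product and wastes none of the level for independent uniform $p$-values. Each is proved in a few lines. The ADDIS principle of \citet{TR} is an adaptive online counterpart of the first. We show that its improvement by \citet{FBB}, the exhaustive ADDIS principle, is a counterpart of the second and has a correspondingly short proof.

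\subsection{Problem formulation}

Hypotheses $H_1,H_2,\ldots$ come with $p$-values $P_1,P_2,\ldots\in[0,1]$. We write $\PP$ for the distribution of the data, $I_0\subseteq\NN$ for the indices of the hypotheses that are true under $\PP$, and $F_i$ for the distribution function of $P_i$. Put $\GG_i=\sigma(P_1,\ldots,P_i)$, with $\GG_0$ trivial. An online procedure rejects $H_i$ when $P_i\le\alpha_i$, where the level $\alpha_i$ is $\GG_{i-1}$-measurable. Let
\[
R_i=\ind_{P_i\le\alpha_i},\qquad V(n)=\sum_{i\in I_0,\ i\le n}R_i,\qquad V=\lim_{n\to\infty}V(n),\qquad \mathrm{FWER}=\PP(V>0).
\]
Control of the FWER is \emph{strong} if $\mathrm{FWER}\le\alpha$ whatever $I_0$ is, and \emph{weak} if this is only guaranteed for $I_0=\NN$. We work under the two assumptions of \citet{FBB}.
\begin{itemize}
\item[(A1)] The null $p$-values $(P_i)_{i\in I_0}$ are mutually independent, and this family is independent of $(P_i)_{i\notin I_0}$.
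\item[(A2)] Each null $p$-value is \emph{uniformly valid} \citep{ZSS}, that is, $F_i(xy)\le xF_i(y)$ for all $x,y\in[0,1]$.
\end{itemize}
When $F_i(y)>0$, the inequality in (A2) reads $\PP(P_i\le xy\mid P_i\le y)\le x$. The joint distribution of the non-null $p$-values is arbitrary.

\subsection{Existing literature and contribution}

Besides $\alpha_i$, an ADDIS procedure chooses $\GG_{i-1}$-measurable thresholds $0\le\lambda_i<\tau_i\le1$. For the $i$th test it is charged
\begin{equation}\label{eq:charge}
D_i=\frac{\alpha_i}{\tau_i-\lambda_i}\,\ind_{\lambda_i<P_i\le\tau_i},
\end{equation}
so that small and large $p$-values cost nothing. \citet{TR} showed that $\sum_iD_i\le\alpha$ ensures strong control under (A1) and (A2). The reason is that, for a true hypothesis, the expected charge is at least the probability of a rejection. They also gave an online \v{S}id\'ak procedure with deterministic levels, whose proof factorises $\PP(V=0)=\EE\prod_{i\in I_0}(1-R_i)$, and a version of it with adaptivity and discarding. With data-dependent levels the indicators $R_i$ need not be independent, and \citet{FBB} point out that the latter version remains conservative.

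The exhaustive ADDIS algorithm removes this conservatism. Its strong FWER control is the main theorem of \citet[Theorem 3.2]{FBB}; we follow the numbering of the arXiv version. Their proof, the only one we know of, has two parts. The first assumes $I_0=\NN$, fixes a horizon and bounds the conditional probability of a future rejection by backward induction. The induction step splits the range of the current $p$-value into four intervals and recombines the resulting terms, while keeping track of the remaining budget. The second part passes from weak to strong control in the spirit of the online closure principle \citep{FBBclosure}. It compares the algorithm with a second run that sees only the true hypotheses and has its own budget.

Our proof instead modifies the \v{S}id\'ak argument, replacing $1-R_i$ by
\begin{equation}\label{eq:factor}
X_i=(1-R_i)(1+D_i).
\end{equation}
For a true hypothesis this factor has conditional mean at least one, however its parameters depend on the past. Independence of the factors is therefore not needed. The budget does not appear in the calculation of the mean, and false hypotheses are handled by leaving their factors out.

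Two further ingredients are borrowed. The comparison of $R_i$ with $D_i$ is that of \citet{TR}, and we prove it again in one line. Multiplying factors with controlled conditional means is the standard construction of test martingales, which goes back to \citet{Ville} and was used in online multiple testing by \citet{KR} and \citet{FR}. There the means are at most one and a large product is evidence against a hypothesis. Here the means are at least one and a false rejection sends the product to zero. Our contribution is the product form of the algorithm together with the choice \eqref{eq:factor}.

\subsection{Overview of the paper}

Section~\ref{sec:algorithm} recalls the algorithm and writes it as a product constraint. Section~\ref{sec:control} explains the argument for two hypotheses and then states the results on error control and optimality. The proofs are collected in the Appendix and use no result from the literature.

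\section{The exhaustive ADDIS algorithm as a product constraint}\label{sec:algorithm}

The algorithm maintains a budget $\alpha^{(i)}$ for the hypotheses from $H_i$ onwards. In the notation \eqref{eq:charge}, Definition 3.1 of \citet{FBB} takes the following form.

\begin{definition}[Exhaustive ADDIS algorithm]\label{def:algorithm}
Start with $\alpha^{(1)}=\alpha$ and repeat for $i=1,2,\ldots$
\begin{enumerate}
\item Choose $\GG_{i-1}$-measurable $\tau_i\in(0,1]$ and $\lambda_i,\alpha_i\in[0,\tau_i)$ with
\begin{equation}\label{eq:constraints}
\alpha^{(i)}\tau_i\le\lambda_i
\qquad\text{and}\qquad
(1-\alpha^{(i)})\,\alpha_i\le\alpha^{(i)}(\tau_i-\lambda_i).
\end{equation}
\item Reject $H_i$ if $P_i\le\alpha_i$, and put $\alpha^{(i+1)}=\alpha^{(i)}-(1-\alpha^{(i)})D_i$.
\end{enumerate}
\end{definition}

The second constraint says that the budget cannot be overdrawn, so $0\le\alpha^{(i+1)}\le\alpha^{(i)}\le\alpha<1$ for all $i$. Subtracting the update from one gives $1-\alpha^{(i+1)}=(1-\alpha^{(i)})(1+D_i)$, and hence
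\begin{equation}\label{eq:product}
\prod_{i=1}^n(1+D_i)=\frac{1-\alpha^{(n+1)}}{1-\alpha}\le\frac1{1-\alpha}
\qquad\text{for all }n\in\NN.
\end{equation}
This form also shows the gain over the ADDIS principle. Under $\sum_iD_i\le\alpha$ the product is at most $e^{\alpha}$, which is strictly smaller than the permitted $1/(1-\alpha)$.

\section{FWER control and exhaustion of the level}\label{sec:control}

To see the idea, take two true hypotheses with independent uniform $p$-values, and suppose that $\alpha_i\le\lambda_i<\tau_i=1$. The factor $X_1$ takes the values $0$, $1$ and $1+\alpha_1/(1-\lambda_1)$ with probabilities $\alpha_1$, $\lambda_1-\alpha_1$ and $1-\lambda_1$. Its mean is one. The same holds for $X_2$ conditionally on $P_1$, so $\EE[X_1X_2]=1$. Now $X_1X_2$ vanishes if either hypothesis is rejected, and by \eqref{eq:product} it never exceeds $1/(1-\alpha)$. Therefore
\[
1=\EE[X_1X_2]\le\frac{\PP(V(2)=0)}{1-\alpha}.
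\]
In general we multiply over the true hypotheses only, and uniform validity gives means of at least one. This yields the main theorem of \citet{FBB}.

\begin{theorem}\label{theo:control}
Under (A1) and (A2), the exhaustive ADDIS algorithm satisfies $\mathrm{FWER}\le\alpha$ for every $I_0\subseteq\NN$.
\end{theorem}

\begin{remark}\label{rem:general}
The proof gives two extensions without further work.
\begin{enumerate}
\item Of the algorithm it uses only the bound in \eqref{eq:product} and the inequality $\alpha_i\le\lambda_i$, which follows from \eqref{eq:constraints}. Thus the constraint $\alpha^{(i)}\tau_i\le\lambda_i$ can be relaxed to $\alpha_i\le\lambda_i$. For instance, with $\tau_i=0.8$ and $\lambda_i=0.16$ the original constraint forces $\alpha\le0.2$, while the relaxed one admits every $\alpha$ as long as no individual level exceeds $0.16$. Some constraint is necessary. For $\alpha<1/2$, a single test with $\tau_1=1$, $\lambda_1=0$ and $\alpha_1=\alpha/(1-\alpha)$ satisfies \eqref{eq:product}, although its level exceeds $\alpha$.
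\item Instead of (A1) and (A2), it suffices that for each $i\in I_0$ the conditional distribution function of $P_i$ given $\GG_{i-1}$ almost surely satisfies the inequality in (A2). In the proof, this function then takes the place of $F_i$.
\end{enumerate}
\end{remark}

For uniform $p$-values the means equal one, which lets us compute how much of the level is lost. Let $\alpha^{(\infty)}=\lim_n\alpha^{(n)}$ be the budget that is never spent.

\begin{proposition}\label{prop:exact}
Let $\PP_0$ be a distribution under which all hypotheses are true and the $p$-values are independent and uniform on $[0,1]$. Then the exhaustive ADDIS algorithm satisfies
\[
\PP_0(V>0)=\alpha-\EE_0\big[\alpha^{(\infty)}\ind_{V=0}\big].
\]
In particular, $\PP_0(V>0)=\alpha$ if and only if $\alpha^{(\infty)}=0$ holds $\PP_0$-almost surely on $\{V=0\}$.
\end{proposition}

This contains Proposition 3.4 of \citet{FBB}, whose condition $\sum_i(1-\alpha^{(i)})D_i=\alpha$ means that $\alpha^{(\infty)}=0$. Their optimality result (Theorem 3.5) then follows by their own short argument, which we include for completeness. They adopt its assumption on null sets from \citet{GHS}.

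\begin{theorem}\label{theo:optimal}
Suppose that the model contains a distribution $\PP_0$ as in Proposition~\ref{prop:exact}, that $\alpha^{(\infty)}=0$ holds $\PP_0$-almost surely, and that every $\PP_0$-null event is $\PP$-null. Let $A$ be the event that the exhaustive ADDIS algorithm makes at least one rejection, and let $\tilde A$ be the corresponding event for another procedure with FWER control at level $\alpha$. If $\tilde A\supseteq A$, then $\PP(\tilde A\setminus A)=0$.
\end{theorem}

\section{Discussion}

The ADDIS principle and its exhaustive version rest on the same fact: for a true hypothesis, $D_i-R_i$ has nonnegative conditional mean. Adding the terms $D_i-R_i$ gives the first principle, and multiplying the terms $1+D_i-R_i$ gives the second.

The relation to the original proof is as follows. Under the global null hypothesis, $1-(1-\alpha)X_1\cdots X_n$ equals $\alpha^{(n+1)}$ before the first rejection and equals one from then on. It is a sequence of conditional error functions in the sense of adaptive designs \citep[see][Section 2.2]{BF}, and the induction step of \citet{FBB} in effect verifies that it is a supermartingale. The two proofs thus share their underlying inequality. The saving comes from the factorisation, which removes the budget from that inequality and allows the true hypotheses to be selected directly.

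\section*{Appendix}

\subsection*{Proofs}

\begin{proof}[Proof of Theorem~\ref{theo:control}]
With $X_i=(1-R_i)(1+D_i)\ge0$, let
\[
M_n=\prod_{i\in I_0,\ i\le n}X_i,
\]
where an empty product is one. If $V(n)>0$, then $M_n=0$. Since every $D_i$ is nonnegative, we also have $M_n\le\prod_{i=1}^n(1+D_i)\le1/(1-\alpha)$ by \eqref{eq:product}. Hence
\begin{equation}\label{eq:upper}
(1-\alpha)M_n\le\ind_{V(n)=0}.
\end{equation}

The constraints \eqref{eq:constraints} give $(1-\alpha^{(i)})\alpha_i\le\alpha^{(i)}\tau_i-\alpha^{(i)}\lambda_i\le(1-\alpha^{(i)})\lambda_i$, so $\alpha_i\le\lambda_i$. Thus $R_iD_i=0$ and $X_i=1-R_i+D_i$.

Let $i\in I_0$ and $c=F_i(\tau_i)/\tau_i$. By (A2), $F_i(t)\le ct$ for $0\le t\le\tau_i$. By (A1), $P_i$ is independent of $\GG_{i-1}$, while $\alpha_i,\lambda_i,\tau_i$ are $\GG_{i-1}$-measurable. Therefore
\begin{equation}\label{eq:mean}
\EE[X_i\mid\GG_{i-1}]
=1-F_i(\alpha_i)+\alpha_i\,\frac{F_i(\tau_i)-F_i(\lambda_i)}{\tau_i-\lambda_i}
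\ge1-c\,\alpha_i+\alpha_i\,\frac{c\,\tau_i-c\,\lambda_i}{\tau_i-\lambda_i}=1.
\end{equation}
As each $M_{i-1}$ is nonnegative and $\GG_{i-1}$-measurable, the tower property gives $\EE M_n\ge\EE M_{n-1}\ge\dots\ge M_0=1$. Taking expectations in \eqref{eq:upper} yields $\PP(V(n)=0)\ge1-\alpha$, and letting $n\to\infty$ gives $\PP(V=0)\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Here $F_i(t)=t$, so \eqref{eq:mean} is an equality and $\EE_0M_n=1$. Since $I_0=\NN$, the identity in \eqref{eq:product} gives $(1-\alpha)M_n=(1-\alpha^{(n+1)})\ind_{V(n)=0}$. Take expectations and let $n\to\infty$. By bounded convergence,
\[
1-\alpha=\PP_0(V=0)-\EE_0\big[\alpha^{(\infty)}\ind_{V=0}\big],
\]
which is the stated formula. The last assertion follows because $\alpha^{(\infty)}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:optimal}]
Under $\PP_0$ every rejection is false. Hence $\PP_0(\tilde A)\le\alpha$, while $\PP_0(A)=\alpha$ by Proposition~\ref{prop:exact}. As $A\subseteq\tilde A$, the event $\tilde A\setminus A$ is $\PP_0$-null and therefore $\PP$-null.
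\end{proof}

\end{document}
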